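# Causal effects under unrecorded types of censoring in transformation models with normal mixture errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Models for dependent censoring usually require the analyst to know which type of censoring ended each follow-up. We show that this information is not needed to identify the causal effect in a control function model with Yeo–Johnson transformations. The event may be censored by an unknown number of dependent latent times, and by a conditionally independent time with an unspecified distribution. The errors may follow any finite mixture of nonsingular multivariate normal distributions. The cause-specific hazard of the event on an arbitrarily short interval then identifies the causal effect. With suitable continuous variation in the regressors, the effect is identified up to scale even if the transformations are nonparametric. For normal errors with distinct transformations and a connected correlation graph, the number and joint law of the unrecorded censoring times are identified too. In the Yeo–Johnson model we estimate the effect at rate $n^{-1/2}$, uniformly on compact parameter sets, even where the censoring model is unidentified. This rate needs one condition, which holds whenever the event has its own transformation parameter. Without it, there are models in which no estimator is locally uniformly faster than $n^{-1/4}$.

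## 1 Introduction

This paper concerns the causal effect of a confounded treatment on a duration that can be censored in several ways. Consider the effect of job training on the time until employment. Follow-up can stop because the study ends, because a discouraged participant no longer responds, or because the participant returns to school. The first reason is plausibly unrelated to job prospects, while the other two are not.

Willems, Rutten, Crommen and Van Keilegom (2024) handle this situation with a joint normal regression model, in which each latent time has its own power transformation and a control function removes the confounding. Their analysis takes the list of censoring mechanisms as known. It also uses an indicator of the mechanism that acted on each subject.

Many data sets contain only an event indicator. A participant stops responding, and nobody learns why or how many reasons there could have been. The resulting loss of information is severe. If an independent censoring time with unknown distribution is among the unlabelled reasons, the data no longer directly give the sub-densities of the dependent censoring times. Nor do they give the survival function of the minimum of the modelled times. What remains is the cause-specific hazard of the event of interest.

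We prove that this one function is enough. We do so in a larger model, in which the error vector has unknown dimension and follows a finite mixture of nonsingular normal distributions with an unknown number of components.

- With Yeo–Johnson transformations, the causal effect is identified at every parameter value. No covariate has to be continuous or excluded from a risk (Theorem 1).
- With nonparametric transformations, it is identified up to scale if the regressors vary along suitable line segments (Theorem 2).
- With normal errors, distinct Yeo–Johnson parameters and a connected correlation graph, the number and joint law of the censoring mechanisms are also identified (Theorem 3).
- If no censoring time shares the Yeo–Johnson parameter of the event, or under a weaker covariance condition, the effect is a Lipschitz function of the hazard on compact parameter sets. With bounded regressors and a root-$n$ first step, this gives root-$n$ estimators and confidence sets (Theorems 4 and 5, Corollary 1). The condition cannot be dropped (Theorem 6).

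The rate does not follow from likelihood theory. The nuisance parameters need not be identified, and even identified parameters of overfitted mixtures can have slow rates (J. Chen, 1995). As in the model we start from, identification rests on functional form. Finite normal mixtures can approximate any error density, but we make no claim about their limits.

### 1.1 Related literature

Without restrictions, the law of a latent time is not identified from competing risks data (Tsiatis, 1975). Normal models with recorded causes go back at least to Basu and Ghosh (1978). Deresa and Van Keilegom (2020) treated regression with several types of censoring. Crommen, Beyhum and Van Keilegom (2024) introduced a control function for two risks, and Willems et al. (2024) combined these features. A separate literature, surveyed by Mukherjea (2010), asks what the distribution of the minimum of a normal vector determines. That distribution is not observed here.

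Copula models identify the dependence through parametric or semiparametric margins (Czado and Van Keilegom, 2023; Deresa and Van Keilegom, 2024; Crommen, Beyhum and Van Keilegom, 2025). Others use excluded covariates (Hiabu, Lo and Wilke, 2025; Tedesco, 2026). These models have one dependent censoring time. Those that add administrative censoring distinguish it from the dependent type. Lo and Wilke (2010) pool several nuisance risks into one, which requires an Archimedean copula.

Less structured dependence can be handled through large covariate support (Heckman and Honoré, 1989) or a support condition on the censoring time (Khan and Tamer, 2009). Exclusion restrictions identify ratios of covariate effects (Shih, Lo and Wilke, 2026). Theorem 1 uses none of these conditions. To our knowledge, it is the first result of its kind with an unknown number of unlabelled censoring mechanisms of both the dependent and the independent type.

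Our tools are classical, and the contribution lies in their use for this problem. Normal orthant probabilities satisfy differential recursions (Plackett, 1954; Koyama and Takemura, 2012), which make them iterated integrals in the sense of K.-T. Chen (1977). Lemma 1 is a Liouville-type argument (see Rosenlicht, 1972), and Lemma 2 is a case of the independence criterion of Deneufchâtel et al. (2011). Testing an inequality along analytic arcs is a standard device in analytic geometry (Lejeune-Jalabert and Teissier, 2008).

### 1.2 Outline

Section 2 specifies the model. Section 3 contains the results on identification and estimation, and Section 4 gives confidence sets and a specification test. All proofs are in Appendices A–C.

## 2 The model

### 2.1 Model specification

All times are on the logarithmic scale. Let $T^1$ be the time of interest, $T^2,\dots,T^K$ the dependent censoring times, and $C\in(-\infty,\infty]$ a further censoring time. Let $X$ be the exogenous covariates and $Z$ the treatment. The vector $W$ consists of a constant, $X$ and an instrument. We observe only $(Y,\Delta,W,Z)$, where

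$$Y=\min(T^1,\dots,T^K,C),\qquad \Delta=\mathbb 1(Y=T^1).$$

As in Willems et al. (2024), confounding is captured by a control function $V=g_\gamma(W,Z)$ that is known up to $\gamma$. An example is $V=Z-W^\top\gamma$. Write $U=(X^\top,Z,V)^\top$ and $b_k=(\beta_k^\top,\alpha_k,\lambda_k)^\top$. The model is

$$\Lambda_{\theta_k}(T^k)=U^\top b_k+\epsilon_k,\qquad k=1,\dots,K, \tag{1}$$

and the causal effect of interest is $\alpha_1$. Intercepts are absorbed in the errors. For $\theta\in(0,2)$, the transformation of Yeo and Johnson (2000) is

$$\Lambda_\theta(t)=\begin{cases}\{(1+t)^\theta-1\}/\theta,&t\ge0,\\ -\{(1-t)^{2-\theta}-1\}/(2-\theta),&t<0.\end{cases}$$

We assume the following.

**(A1)** $\epsilon=(\epsilon_1,\dots,\epsilon_K)^\top\sim\sum_{c=1}^L\pi_c\,\mathcal N_K(\mu_c,\Sigma_c)$, with $\pi_c>0$ and $\Sigma_c$ positive definite. The integers $K,L\ge1$ are unknown.

**(A2)** $\epsilon$ is independent of $(W,Z)$.

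**(A3)** $C$ is independent of $(T^1,\dots,T^K)$ given $(W,Z)$. There is a compact interval $J$ of positive length on which $G(t\mid W,Z)=P(C\ge t\mid W,Z)$ is almost surely positive.

**(A4)** The law of $(W,Z)$ identifies $\gamma$, and the support $\mathcal U$ of $U$ is not contained in an affine hyperplane.

We shrink $J$ so that $0\notin J$. The distribution of $C$ may depend on $(W,Z)$ in any way. We write $\eta$ for $K$, $L$ and all parameters in (1) and (A1).

Some results need one of two further conditions.

**(A5)** If $k\ge2$ and $\theta_k=\theta_1$, then $(\Sigma_c)_{1k}<(\Sigma_c)_{11}$ for all $c$.

**(A5′)** $L=1$, and if $k\ge2$ and $\theta_k=\theta_1$, then $\operatorname{Cov}(\epsilon_1,\epsilon_k)\ne\operatorname{Var}(\epsilon_1)$.

Neither restricts the covariances when $\theta_1\notin\{\theta_2,\dots,\theta_K\}$.

### 2.2 Useful definitions and distributions

Let $\phi$ and $\Phi$ be the standard normal density and distribution function. For a nonsingular correlation matrix $\Omega=(\rho_{jk})$, let $O=\bar\Phi(\ell;\Omega)$ be the probability that an $\mathcal N(0,\Omega)$ vector exceeds $\ell$ in every coordinate. We call the $\ell_k$ the *thresholds* of $O$. In dimension zero, $O=1$.

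Conditioning on coordinate $k$ being equal to $\ell_k$ gives an orthant probability $O_{|k}$ of one dimension less. It has the partial correlation matrix and the thresholds

$$\ell_{j|k}=\frac{\ell_j-\rho_{jk}\ell_k}{(1-\rho_{jk}^2)^{1/2}},\qquad j\ne k.$$

We use the identities

$$\frac{\partial O}{\partial\ell_k}=-\phi(\ell_k)\,O_{|k},\qquad \frac{\partial O}{\partial\rho_{jk}}=\frac{\partial^2O}{\partial\ell_j\,\partial\ell_k}, \tag{2}$$

of which the second is due to Plackett (1954).

Let $\sigma_{ck}^2=(\Sigma_c)_{kk}$, and let $\Omega_c$ be the correlation matrix of $\Sigma_c$. For a time $t$ and a regressor value $u$, put

$$\ell_{ck}=\frac{\Lambda_{\theta_k}(t)-u^\top b_k-\mu_{ck}}{\sigma_{ck}},\qquad O_c=\bar\Phi(\ell_{c1},\dots,\ell_{cK};\Omega_c),\qquad N_c=(O_c)_{|1}.$$

Then $S_\eta(t\mid u)=\sum_c\pi_cO_c$ is the conditional survival function of $\min_kT^k$. Given $(W,Z)$, we have $P(Y\ge t)=GS_\eta$, and the sub-density of an event at $t$ is $G\sum_c\pi_c\phi(\ell_{c1})(\partial\ell_{c1}/\partial t)N_c$. The factor $G$ cancels in their ratio, which is the cause-specific hazard

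$$h_\eta(t\mid u)=\frac{\sum_c\pi_c\,\phi(\ell_{c1})\,(\partial\ell_{c1}/\partial t)\,N_c}{\sum_c\pi_cO_c}. \tag{3}$$

By continuity, the law of the data determines $h_\eta$ on $J\times\mathcal U$.

## 3 Model identification and estimation

### 3.1 Model identification

Two models are called *equivalent* if they give the same law of $(Y,\Delta,W,Z)$. They may differ in $K$, $L$ and the law of $C$. A tilde marks the quantities of the second model.

**Theorem 1.** *Let two equivalent models satisfy (A1)–(A4).*

*(i) Then $\tilde\theta_1=\theta_1$ and $\tilde b_1=b_1$. In particular, the causal effect $\alpha_1$ is identified.*

*(ii) If $L=1$, or if both models satisfy (A5), then $\tilde\epsilon_1$ and $\epsilon_1$ have the same law. Hence the whole distribution of $T^1$ given $(W,Z)$ is identified.*

*Both conclusions require only that $h_\eta=h_{\tilde\eta}$ on $J\times\mathcal U$.*

The reason is that censoring enters (3) only through orthant probabilities, whereas $T^1$ also contributes normal densities. Appendix A shows that these two kinds of function cannot compensate for each other.

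The same argument can be run along a regressor instead of along time. The transformations then need no parametric form.

**(A6)** The line segments in $\mathcal U$ on which $u^\top b_1$ is not constant are not all contained in one affine hyperplane.

Under (A4), this holds if almost every value of $U$ lies on such a segment. One example is $V=Z-W^\top\gamma$, with $Z$ supported on a nondegenerate interval given $W$, and $\alpha_1+\lambda_1\neq0$.

**Theorem 2.** *Replace the $\Lambda_{\theta_k}$ in (1) by arbitrary increasing bijections $\Lambda_k$ of $\mathbb R$, with $\Lambda_1$ continuously differentiable. Let two equivalent models of this form satisfy (A1)–(A4), and let the first satisfy (A6). Then there are $a_1>0$ and $a_0\in\mathbb R$ such that*

$$\tilde b_1=a_1b_1\qquad\text{and}\qquad\tilde\Lambda_1=a_1\Lambda_1+a_0\ \text{ on }J.$$

This indeterminacy of location and scale is present even without censoring.

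We next turn to the censoring mechanisms themselves. For $L=1$, the *correlation graph* joins $j$ and $k$ when $\operatorname{Cov}(\epsilon_j,\epsilon_k)\ne0$. Times outside the connected component of $T^1$ can be absorbed in $C$ without violating (A3). Requiring a connected graph is therefore a normalization.

**Theorem 3.** *Let two equivalent models of the form (1) satisfy (A1)–(A4). Suppose that each has normal errors, pairwise distinct transformation parameters and a connected correlation graph. Then $\tilde K=K$, and $\tilde\eta=\eta$ after relabelling $T^2,\dots,T^K$. The conditional laws of $C$ also coincide.*

In this case the data determine how much censoring is due to each mechanism, although no subject's mechanism is ever seen.

### 3.2 Estimation of the model parameters

We return to model (1) with general $L$, and estimate $\psi(\eta)=(\theta_1,b_1^\top)^\top$ from $n$ i.i.d. observations. The law of $(W,Z,C)$ is fixed but unknown. The first step provides an estimator $\hat\gamma$ computed from the $(W_i,Z_i)$.

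**(A7)** $U$ is bounded, $g_{\tilde\gamma}(W,Z)$ is Lipschitz in $\tilde\gamma$ near $\gamma$ with a nonrandom constant, and $\hat\gamma-\gamma=O_P(n^{-1/2})$.

The second step minimizes a Cramér–von Mises norm of cumulative martingale residuals, in the spirit of Lin, Wei and Ying (1993) and Domínguez and Lobato (2004). Let $J_v=J\cap(-\infty,v]$, and let $U_i(\tilde\gamma)$ be the regressor computed with $\tilde\gamma$. Define

$$M_n(\tilde\eta,\tilde\gamma)(v,\xi)=\frac1n\sum_{i=1}^n\mathbb 1\{(W_i,Z_i)\le\xi\}\left[\Delta_i\mathbb 1(Y_i\in J_v)-\int_{J_v}\mathbb 1(Y_i\ge t)\,h_{\tilde\eta}\{t\mid U_i(\tilde\gamma)\}\,dt\right].$$

Let $\|\cdot\|_\nu$ be the $L^2$ norm with respect to the standard normal distribution $\nu$ of $(v,\xi)$.

For fixed $(K,L)$, the parameters form an open subset of a Euclidean space once $\pi_L$ is eliminated. By a *compact parameter set* $\mathcal H$ we mean a finite union of compact subsets of these spaces, possibly with different $(K,L)$. The estimator is

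$$\hat\psi_{\mathcal H}=\psi(\hat\eta),\qquad \hat\eta\in\arg\min_{\tilde\eta\in\mathcal H}\|M_n(\tilde\eta,\hat\gamma)\|_\nu,$$

with any measurable choice of minimizer.

### 3.3 Consistency and rate of convergence

The population criterion is $d(\eta,\tilde\eta)=\|\mathbb E_\eta M_n(\tilde\eta,\gamma)\|_\nu$, where

$$\mathbb E_\eta M_n(\tilde\eta,\gamma)(v,\xi)=\mathbb E\left[\mathbb 1\{(W,Z)\le\xi\}\int_{J_v}G\,S_\eta\,(h_\eta-h_{\tilde\eta})\,dt\right]. \tag{4}$$

It may vanish on large sets of nuisance values. Nevertheless, it controls $\psi$ linearly.

**Theorem 4.** *Assume (A1)–(A4) and that $U$ is bounded. Let $\mathcal H$ be a compact parameter set on which (A5) holds. Then there is a finite constant $c_{\mathcal H}$ such that*

$$\|\psi(\eta)-\psi(\tilde\eta)\|\le c_{\mathcal H}\,d(\eta,\tilde\eta)\qquad\text{for all }\eta,\tilde\eta\in\mathcal H.$$

*The same is true if instead (A5′) holds on $\mathcal H$. In that case the mean and variance of $\epsilon_1$ may be included in $\psi$.*

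**Theorem 5.** *Assume (A1)–(A4) and (A7).*

*(i) For $\mathcal H$ and $\psi$ as in either case of Theorem 4,*

$$\lim_{x\to\infty}\limsup_{n\to\infty}\sup_{\eta\in\mathcal H}P_\eta\big(\sqrt n\,\|\hat\psi_{\mathcal H}-\psi(\eta)\|>x\big)=0.$$

*(ii) Let $\mathcal H_1\subset\mathcal H_2\subset\cdots$ be compact parameter sets whose union is the set of all parameters satisfying (A5). Let $\hat\jmath$ be the least $j\le n$ with $\min_{\mathcal H_j}\|M_n(\cdot,\hat\gamma)\|_\nu\le n^{-1/3}$, or $n$ if there is none. Then, at every $\eta$ satisfying (A5),*

$$\hat\psi_{\mathcal H_{\hat\jmath}}-\psi(\eta)=O_P(n^{-1/2}).$$

The sets in (ii) exist because (A5) is an open condition. Thus the pointwise rate needs no bound on $K$ or $L$. The proof gives neither the size of $c_{\mathcal H}$ nor a limit distribution, and we do not obtain a rate in the setting of Theorem 2.

For normal errors, (A5′) fails only if some censoring time equals $T^1$ plus independent noise on a common transformed scale. The effect is still identified there, but the rate can deteriorate.

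**Theorem 6.** *Let $Z\in\{0,1\}$ and assume (A2)–(A4). There are a constant $c_0>0$ and a compact parameter set $\mathcal H$, with $K=3$, $L=1$ and $\theta_1=\theta_2=\theta_3=1$, such that for all large $n$ and every estimator $\hat\alpha_1$,*

$$\sup_{\eta\in\mathcal H}P_\eta\big(|\hat\alpha_1-\alpha_1|\ge c_0n^{-1/4}\big)\ge\tfrac14.$$

*The set $\mathcal H$ can be taken to have arbitrarily small diameter.*

## 4 Confidence sets and goodness-of-fit test

Inference can be based on inverting the criterion. Let $\Gamma_n$ be a confidence set for $\gamma$ computed from the $(W_i,Z_i)$. For $\tau\in(0,1)$, put

$$B_n=\Big\{\psi(\tilde\eta):\ \tilde\eta\in\mathcal H,\ \ n\|M_n(\tilde\eta,\tilde\gamma)\|_\nu^2\le1/\tau\ \text{ for some }\tilde\gamma\in\Gamma_n\Big\}.$$

**Corollary 1.** *Under (A1)–(A4), for every $n$ and every $\eta\in\mathcal H$,*

$$P_\eta\{\psi(\eta)\in B_n\}\ge P(\gamma\in\Gamma_n)-\tau.$$

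*If the conditions of Theorem 5(i) hold and $\sup_{\tilde\gamma\in\Gamma_n}\|\tilde\gamma-\gamma\|=O_P(n^{-1/2})$, then the diameter of $B_n$ is $O_P(n^{-1/2})$, uniformly over $\mathcal H$.*

Rejecting the model $\mathcal H$ when $B_n$ is empty is therefore a goodness-of-fit test of level at most $\tau+P(\gamma\notin\Gamma_n)$. Unlike the test of Willems et al. (2024), it does not need to know which observations were censored independently.

## Appendix A: Algebraic properties of orthant probabilities

The functions in this appendix are real-analytic functions of $s\in\mathbb R$, or quotients of such functions. An identity between them that holds on an interval therefore holds everywhere.

Let $\mathcal E$ be the ring of finite real linear combinations of the functions $e^{ps}$, $p\ge0$. A nonconstant element tends exponentially fast to $+\infty$ or $-\infty$ as $s\to\infty$. Let $\mathcal L$ be the set of elements that tend to $+\infty$, and let $\mathcal E^\circ$ be the set of elements without constant term.

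Let $\mathbb F_0$ be the field generated by $s$ and $\mathcal E$. Let $\mathbb F$ be the field generated by $\mathbb F_0$ and all $e^f$ with $f\in\mathcal E$. Both are closed under differentiation. For $a\in\mathcal E$ put $\omega_a=\phi(a)a'$, so that $\omega_{-a}=-\omega_a$.

**Lemma 1.** *(i) The functions $e^f$, $f\in\mathcal E^\circ$, are linearly independent over $\mathbb F_0$. So are the functions $1$ and $\phi(a)$, $a\in\mathcal L$.*

*(ii) If a finite real combination $\sum_{a\in\mathcal L}x_a\omega_a$ equals $g'$ for some $g\in\mathbb F$, then all $x_a$ are zero.*

*Proof.* (i) A nonzero element of $\mathbb F_0$ is asymptotic to a nonzero multiple of $s^me^{ps}$, with $m\in\mathbb Z$ and $p\in\mathbb R$. Distinct elements of $\mathcal E^\circ$ differ by an exponentially growing function. In a nontrivial linear relation, the term with the eventually largest $f$ would thus dominate all others. The second claim follows because $a^2$ and $a^2-b^2=(a-b)(a+b)$ are nonconstant for distinct $a,b\in\mathcal L$.

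(ii) Choose rationally independent $f_1,\dots,f_m\in\mathcal E^\circ$ such that $g\in\mathbb F_0(e^{f_1},\dots,e^{f_m})$ and each $\phi(a)$ in the sum is a constant times a Laurent monomial in the $e^{f_j}$. By (i), the $e^{f_j}$ are algebraically independent over $\mathbb F_0$. This field therefore embeds in the field of iterated formal Laurent series in the $e^{f_j}$.

On these series, the termwise rule $Re^f\mapsto(R'+f'R)e^f$ defines a derivation. It agrees with $d/ds$ on polynomials, hence also on their quotients. Suppose $x_a\ne0$. Comparing coefficients of $\phi(a)$ and dividing by $x_a$ gives an $R\in\mathbb F_0$ with

$$R'-aa'R=a'. \tag{5}$$

The function $a$ and a numerator and denominator of $R$ lie in a ring $\mathbb R[s,e^{\pm p_1s},\dots,e^{\pm p_ls}]$ with rationally independent $p_j$. This ring has unique factorization and is closed under differentiation.

No irreducible $Q$ in it divides $Q'$. Indeed, suppose $Q'=BQ$. Comparing the largest and smallest exponents shows that $B$ is a polynomial in $s$, and comparing degrees in $s$ shows that it is constant. Then $Q$ is a multiple of $e^{Bs}$, which is a unit.

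Consequently, an irreducible factor of the reduced denominator of $R$ would occur to a higher power in that of $R'$. This contradicts (5). Hence $R=\sum_pP_p(s)e^{ps}$ is a nonempty finite sum with nonzero polynomials $P_p$.

The functions $a'$ and $aa'$ contain only positive exponents. If the smallest exponent $p$ in $R$ were negative, (5) would give $P_p'+pP_p=0$, which is impossible. So all exponents in $R$ are nonnegative. But then the largest exponent in $aa'R$ exceeds all exponents in $R'$ and $a'$, which again contradicts (5). ∎

For a word $w$, meaning a finite sequence of elements of $\mathcal L$, define iterated integrals by

$$I_\emptyset=1,\qquad I_{aw}(s)=\int_0^s\omega_a(x)I_w(x)\,dx.$$

Let $\mathcal A$ be their real linear span.

**Lemma 2.** *The functions $I_w$ are linearly independent over $\mathbb F$.*

*Proof.* Suppose there is a nontrivial relation $\sum_wg_wI_w=0$. Choose one for which the maximal word length $m$ is smallest and, subject to that, the number of words of length $m$ is smallest. Then $m\ge1$. Normalize so that $g_{av}=1$ for some word $av$ of length $m$. Differentiation gives

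$$\sum_w\Big(g_w'+\sum_{b\in\mathcal L}\omega_b\,g_{bw}\Big)I_w=0.$$

This relation has no longer words and fewer words of length $m$, so all its coefficients vanish. Thus $g_w$ is a real constant whenever $w$ has length $m$, and $g_v'=-\sum_bg_{bv}\omega_b$. Since $g_{av}=1$, this contradicts Lemma 1(ii). ∎

Expanding in the $I_w$ gives the following separation property.

**(S)** If $g_1,\dots,g_m\in\mathbb F$ are linearly independent over $\mathbb R$, and $\sum_ig_iA_i=0$ with $A_i\in\mathcal A$, then every $A_i$ is zero. The same holds with $\mathbb R$ replaced by $\mathbb F_0$ and $\mathcal A$ by its $\mathbb F_0$-span.

The product $I_vI_w$ is the sum of the iterated integrals over all shuffles of $v$ and $w$ (Ree, 1958). By Lemma 2, $\mathcal A$ is thus isomorphic to the real shuffle algebra on $\mathcal L$. By the theorem of Radford (1979), a shuffle algebra in characteristic zero is a polynomial ring. So $\mathcal A$ has unique factorization, and its units are the nonzero constants.

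Every $A\in\mathcal A$ has a finite expansion

$$A'=\sum_{a\in\mathcal L}\omega_a\,\partial_aA,\qquad\partial_aA\in\mathcal A,$$

which is unique by (S). Uniqueness and the product rule show that each $\partial_a$ is a derivation. It lowers word length, so $\deg_aA=\max\{m:\partial_a^mA\ne0\}$ is finite for $A\ne0$. By Leibniz's formula, $\deg_a$ is additive over products. We set $\partial_{-a}=-\partial_a$.

An *orthant function* is a function $O=\bar\Phi(\ell;\Omega)$ with constant $\Omega$ and thresholds in $\mathcal E$. A product of orthant functions is again one, with a block-diagonal matrix. By (2), $O'=-\sum_k\omega_{\ell_k}O_{|k}$. Induction on the dimension gives $O\in\mathcal A$ and

$$\partial_aO=-\sum_{k:\,\ell_k=a}O_{|k}+\sum_{k:\,\ell_k=-a}O_{|k}. \tag{6}$$

The next lemma allows us to delete the orthant functions, and with them the censoring, from an identity.

**Lemma 3.** *Let $O_1,\dots,O_m$ be orthant functions. Suppose there is a linear map $\kappa:\mathcal E\to\mathbb R$ with $\kappa(1)=0$ that is positive on all their thresholds. If $\sum_ig_iO_i=0$ with $g_i\in\mathbb F$, then $\sum_ig_i=0$.*

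*Proof.* Expand the $g_i$ in a real basis of their span. By (S), it suffices to treat real constants $g_i$.

For $y\in\mathbb R$, let $O^y$ be obtained from $O$ by replacing each threshold $\ell$ with $\ell-y\kappa(\ell)$. Since $\kappa$ is linear, $(O^y)_{|k}=(O_{|k})^y$. We claim that every real relation $\sum_ig_iO_i=0$ implies $\sum_ig_iO_i^y=0$ for all $y$, whatever the signs of $\kappa$.

We use induction on the largest dimension, the case of dimension zero being trivial. Write $\ell_{ik}$ for the thresholds of $O_i$. Constant thresholds do not move with $y$, so (2) gives

$$\frac{\partial}{\partial y}\sum_ig_iO_i^y=\sum_{a\in\mathcal L}\kappa(a)\,\phi\{a-y\kappa(a)\}\left[\sum_{i,k:\,\ell_{ik}=a}g_i(O_i)_{|k}^y-\sum_{i,k:\,\ell_{ik}=-a}g_i(O_i)_{|k}^y\right].$$

At $y=0$, the bracket equals $-\partial_a\sum_ig_iO_i=0$ by (6). By the induction hypothesis it vanishes for every $y$, which proves the claim.

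Under the positivity assumption, every $O_i^y$ tends pointwise to $1$ as $y\to\infty$. Hence $\sum_ig_i=0$. ∎

## Appendix B: Proofs of the identification results

### B.1 Proof of Theorem 1

Fix $u\in\mathcal U$ and substitute $s=\log(1+|t|)$ on $J$. Then

$$\Lambda_\theta=\pm(e^{ps}-1)/p. \tag{7}$$

Here the sign is $+$ and $p=\theta$ if $J\subset(0,\infty)$, while the sign is $-$ and $p=2-\theta$ if $J\subset(-\infty,0)$. All $\ell_{ck}$ and $\tilde\ell_{ck}$ thus belong to $\mathcal E$ and tend to infinity with the same sign. By (3), equality of the hazards means that

$$\sum_{c,c'}\pi_c\tilde\pi_{c'}\Big(\omega_{\ell_{c1}}N_c\tilde O_{c'}-\omega_{\tilde\ell_{c'1}}\tilde N_{c'}O_c\Big)=0. \tag{8}$$

(i) By Lemma 1(i), distinct elements $a$ among the $\ell_{c1}$ and $\tilde\ell_{c'1}$ have linearly independent $\omega_a$. Hence (S) gives, for each such $a$,

$$S_{\tilde\eta}\sum_{c:\,\ell_{c1}=a}\pi_cN_c=S_\eta\sum_{c':\,\tilde\ell_{c'1}=a}\tilde\pi_{c'}\tilde N_{c'}.$$

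All terms are positive, so neither sum can be empty unless the other is. The sets $\{\ell_{c1}\}$ and $\{\tilde\ell_{c'1}\}$ are therefore equal. By (7), $\tilde\theta_1=\theta_1$ and

$$\{(u^\top b_1+\mu_{c1},\sigma_{c1}):c\le L\}=\{(u^\top\tilde b_1+\tilde\mu_{c'1},\tilde\sigma_{c'1}):c'\le\tilde L\}. \tag{9}$$

Taking the smallest first coordinate shows that $u^\top(b_1-\tilde b_1)$ is constant on $\mathcal U$. By (A4), $\tilde b_1=b_1$.

(ii) If $L=1$, the sets in (9) are singletons and the claim follows.

Otherwise, note that $1$ and the $\Lambda_\theta$ with distinct $\theta$ are linearly independent. Choose a linear $\kappa$ with $\kappa(1)=0$ and $\kappa(\Lambda_{\theta_1})=1$, and with $\kappa(\Lambda_\theta)$ large and positive for every other $\theta$ in the two models. Then $\kappa(\ell_{ck})>0$. Up to an additive constant, each threshold of $N_c$ is a positive multiple of

$$\Lambda_{\theta_k}-\frac{(\Sigma_c)_{1k}}{(\Sigma_c)_{11}}\Lambda_{\theta_1} \tag{10}$$

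for some $k\ge2$. By (A5), $\kappa$ is positive on these functions as well. The same holds in the second model.

Applying Lemma 3 to (8) gives $\sum_c\pi_c\omega_{\ell_{c1}}=\sum_{c'}\tilde\pi_{c'}\omega_{\tilde\ell_{c'1}}$. So each pair in (9) has the same total weight in both models. ∎

### B.2 Proof of Theorem 2

Formula (3) still holds and is continuous in $(t,u)$. Fix $t\in J$ with $\Lambda_1'(t)>0$. Such points are dense in $J$, and equality of the hazards gives $\tilde\Lambda_1'(t)>0$.

Parametrize a segment from (A6) as $u=u_0+e^su_1$, where $u_1^\top b_1\ne0$. All thresholds then belong to $\mathcal E$, and the $\ell_{c1}$ are nonconstant. Equality of the hazards gives

$$\Lambda_1'(t)\sum_c\frac{\pi_c}{\sigma_{c1}}\phi(\ell_{c1})N_cS_{\tilde\eta}=\tilde\Lambda_1'(t)\sum_{c'}\frac{\tilde\pi_{c'}}{\tilde\sigma_{c'1}}\phi(\tilde\ell_{c'1})\tilde N_{c'}S_\eta.$$

By Lemma 1(i), (S) and positivity, the sets $\{\pm\ell_{c1}\}$ and $\{\pm\tilde\ell_{c'1}\}$ coincide. In particular, $u_1^\top\tilde b_1\ne0$.

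Regard these thresholds as affine functions of $x=e^s$, extended to all real $x$. The two families have the same set of zeros, and hence the same midpoint between the smallest and largest zero. With $\mu^\circ=(\min_c\mu_{c1}+\max_c\mu_{c1})/2$, this says that

$$\frac{\Lambda_1(t)-u_0^\top b_1-\mu^\circ}{u_1^\top b_1}=\frac{\tilde\Lambda_1(t)-u_0^\top\tilde b_1-\tilde\mu^\circ}{u_1^\top\tilde b_1}.$$

Put $a_1=u_1^\top\tilde b_1/u_1^\top b_1$. For all $u$ on the segment, and by continuity for all $t\in J$, we obtain

$$\tilde\Lambda_1(t)-a_1\Lambda_1(t)=u^\top(\tilde b_1-a_1b_1)+\tilde\mu^\circ-a_1\mu^\circ.$$

The left side is thus a constant $a_0$. Both transformations are strictly increasing, so $a_1>0$ and $(a_0,a_1)$ does not depend on the segment. Hence $u^\top(\tilde b_1-a_1b_1)$ takes a single value on all the segments, and (A6) gives $\tilde b_1=a_1b_1$. ∎

### B.3 Proof of Theorem 3

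Fix $u$, use the variable $s$ of Section B.1, and drop the index $c$. Theorem 1 gives $\tilde\ell_1=\ell_1$, so (8) becomes

$$O_{|1}\,\tilde O=\tilde O_{|1}\,O. \tag{11}$$

Since the $\theta_k$ are distinct, $1,\ell_1,\dots,\ell_K$ are linearly independent. In particular, $\ell_{k|i}=\pm\ell_j$ is possible only if $k=j$ and $\rho_{ij}=0$. It follows from (6) that:

- $\partial_{\ell_j}O=-O_{|j}$, $\deg_{\ell_j}O=1$ and $\deg_{\ell_j}O_{|j}=0$;
- $\deg_aO=0$ unless $a=\pm\ell_j$ for some $j$;
- for $i\ne j$, $\deg_{\ell_j}O_{|i}>0$ implies $\rho_{ij}=0$.

We show that $O$ is irreducible in $\mathcal A$. Suppose $O=A_1A_2$ with both factors nonconstant, and let $P_m=\{j:\partial_{\ell_j}A_m\ne0\}$. By additivity of degrees, $P_1$ and $P_2$ partition $\{1,\dots,K\}$. Neither is empty, because an element annihilated by every $\partial_a$ is constant.

For $i\in P_1$ and $j\in P_2$, the function $O_{|i}=-(\partial_{\ell_i}A_1)A_2$ has positive degree with respect to $\ell_j$. Hence $\rho_{ij}=0$ for all such pairs, which contradicts connectedness.

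Thus $O$ is prime, and so is $\tilde O$. Comparing degrees with respect to $\ell_1$ shows that $O$ does not divide $O_{|1}$. By (11), $O$ divides $\tilde O$, so $\tilde O$ is a constant multiple of $O$.

Now (6) shows that $O$ and $\tilde O$ have the same thresholds. So $\tilde K=K$ and, after relabelling, $\tilde\ell_k=\ell_k$ for all $k$. The relabelling matches the $\theta_k$ and hence does not depend on $u$. By (A4), all marginal parameters agree.

Next, $\tilde O_{|i}$ is a constant multiple of $O_{|i}$. By (6) again, each $\tilde\ell_{j|i}$ equals $\pm\ell_{k|i}$ for some $k$. Linear independence forces $k=j$ and $\tilde\rho_{ij}=\rho_{ij}$.

Finally, $P(C>t\mid W,Z)=P(Y>t\mid W,Z)/S_\eta(t\mid U)$ for all $t$. ∎

## Appendix C: Proofs of the estimation results

### C.1 Proof of Theorem 4

We first compare orders of vanishing along curves of parameters.

**Lemma 4.** *Let $\eta(r)$ and $\tilde\eta(r)$ be real-analytic near $r=0$. Suppose that $\eta(0)$ and $\tilde\eta(0)$ both satisfy (A5), or both satisfy (A5′). Let $m\ge0$ be an integer, and suppose that*

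$$h_{\eta(r)}(t\mid u)-h_{\tilde\eta(r)}(t\mid u)=O(r^{m+1})\qquad\text{for all }(t,u)\in J\times\mathcal U.$$

*Then $\psi\{\eta(r)\}-\psi\{\tilde\eta(r)\}=O(r^{m+1})$. Under (A5′), $\psi$ may include the mean and variance of $\epsilon_1$.*

*Proof.* Write $\equiv$ for equality of the Taylor coefficients in $r$ up to order $m$. The hazards agree at $r=0$. By Section B.1, the two models then share $\theta_1$, $b_1$ and the set of pairs $(\mu_{c1},\sigma_{c1})$ at $r=0$. Fix $u$ and use the variable $s$. By assumption, the left side of (8) is $\equiv0$.

*Step 1: the form of the Taylor coefficients.* Every Taylor coefficient of $\omega_{\ell_{c1}(r)}$ belongs to $\mathbb F_0\,\phi\{\ell_{c1}(0)\}$.

By repeated use of (2), every coefficient of positive order of $O_c$ or $N_c$ is a finite sum of terms $g\,e^{-q/2}A$. Here $g\in\mathbb F_0$ and $A$ is an orthant function. The exponent $q$ is a sum of squares of elements of $\mathcal E$, one of which is a threshold of $O_c(0)$ or $N_c(0)$. These thresholds are nonconstant, by (10) and either (A5) or (A5′). Hence $q\to\infty$ as $s\to\infty$. The same statements hold for the second model.

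*Step 2: isolating one group of components.* Among the distinct functions $\ell_{c1}(0)$, let $a$ be the one whose square is eventually smallest. For each other one $b$, we have $b^2-a^2\to\infty$. Put

$$\mathcal C=\{c:\ell_{c1}(0)=a\},\qquad\tilde{\mathcal C}=\{c':\tilde\ell_{c'1}(0)=a\}.$$

Both sets are nonempty and do not depend on $u$. Indeed, they select the largest $\sigma_{c1}(0)$ and then the largest or smallest $\mu_{c1}(0)$, according to the sign in (7).

By Lemma 1(i) and (S), the terms whose exponential factor is a constant multiple of $\phi(a)$ must cancel among themselves in each Taylor coefficient of (8) up to order $m$. By Step 1, these are exactly the terms that come from $\mathcal C$ or $\tilde{\mathcal C}$ and in which no orthant function is differentiated. Therefore

$$\sum_{c\in\mathcal C}\sum_{c'}\pi_c(r)\tilde\pi_{c'}(r)\,\omega_{\ell_{c1}(r)}N_c(0)\tilde O_{c'}(0)\equiv\sum_{c'\in\tilde{\mathcal C}}\sum_c\pi_c(r)\tilde\pi_{c'}(r)\,\omega_{\tilde\ell_{c'1}(r)}\tilde N_{c'}(0)O_c(0). \tag{12}$$

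*Step 3: removing the censoring.* Under (A5), apply Lemma 3 to each coefficient of (12), with the map $\kappa$ of Section B.1. The weights sum to one, so

$$\sum_{c\in\mathcal C}\pi_c(r)\,\omega_{\ell_{c1}(r)}\equiv\sum_{c'\in\tilde{\mathcal C}}\tilde\pi_{c'}(r)\,\omega_{\tilde\ell_{c'1}(r)}. \tag{13}$$

Under (A5′), each side of (12) has one term. The coefficient of order zero gives $N_1(0)\tilde O_1(0)=\tilde N_1(0)O_1(0)$, and dividing by this function again yields (13).

*Step 4: the transformation parameter.* With all parameters evaluated at $r$, let

$$f_r(y)=\sum_{c\in\mathcal C}\frac{\pi_c}{\sigma_{c1}}\,\phi\!\left(\frac{y-u^\top b_1-\mu_{c1}}{\sigma_{c1}}\right),$$

and define $\tilde f_r$ likewise. By (13), $\tilde f_0=f_0$, which is a positive multiple of a normal density. Every Taylor coefficient of $f_r$ or $\tilde f_r$ is a polynomial in $y$ times $f_0$.

Put $\Psi_r=\Lambda_{\tilde\theta_1(r)}\circ\Lambda_{\theta_1(r)}^{-1}$. Both sides of (13) are jointly analytic in time and $r$, so we may substitute $y=\Lambda_{\theta_1(r)}(t)$. On an interval of values of $y$, this gives

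$$f_r(y)\equiv\tilde f_r\{\Psi_r(y)\}\,\Psi_r'(y). \tag{14}$$

Suppose that $\tilde\theta_1(r)-\theta_1(r)=\delta r^j+O(r^{j+1})$ with $\delta\ne0$ and $1\le j\le m$. Then $\Psi_r(y)=y+\delta r^j\zeta(y)+O(r^{j+1})$, where $\zeta=(\partial\Lambda_\theta/\partial\theta)\circ\Lambda_\theta^{-1}$ at $\theta=\theta_1(0)$. With the sign and exponent of (7),

$$\zeta(y)=p^{-2}D(y)\log D(y)\mp y/p,\qquad D(y)=1\pm py.$$

The coefficient of $r^j$ in (14) shows that $(\zeta f_0)'/f_0$ is a polynomial. But this function equals a polynomial plus

$$p^{-2}\big(D'+Df_0'/f_0\big)\log D,$$

and the factor in parentheses is a polynomial of degree two. This is impossible, because $\log D$ is not a rational function. Hence $\tilde\theta_1\equiv\theta_1$.

*Step 5: the regression coefficients.* Now (14) gives $f_r\equiv\tilde f_r$ on an interval, and by analyticity on $\mathbb R$. We integrate against $1$ and $y$, which commutes with differentiation in $r$ for normal densities. Taking the ratio of the two integrals gives

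$$u^\top b_1(r)+\bar\mu(r)\equiv u^\top\tilde b_1(r)+\tilde{\bar\mu}(r),\qquad\bar\mu=\frac{\sum_{c\in\mathcal C}\pi_c\mu_{c1}}{\sum_{c\in\mathcal C}\pi_c}.$$

This holds for every $u\in\mathcal U$, and $\bar\mu$ and $\tilde{\bar\mu}$ do not depend on $u$. By (A4), $b_1\equiv\tilde b_1$ and $\bar\mu\equiv\tilde{\bar\mu}$. Under (A5′), $\bar\mu$ is the mean of $\epsilon_1$, and integrating against $y^2$ gives the claim for its variance. ∎

We now prove Theorem 4. Normal orthant probabilities are real-analytic in their thresholds and their nonsingular correlation matrix. So $h_\eta$ and $S_\eta$ are jointly analytic in $(t,u,\eta)$ for $t$ near $J$. Since $J\times\mathcal U$ is compact, (4) shows that $d^2$ is real-analytic in $(\eta,\tilde\eta)$.

Suppose that no constant $c_{\mathcal H}$ exists. By compactness, there are fixed $(K,L)$ and $(\tilde K,\tilde L)$ for which the set

$$\mathcal B=\{(\eta,\tilde\eta,x):d(\eta,\tilde\eta)^2<x\,\|\psi(\eta)-\psi(\tilde\eta)\|^2\}$$

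has a point $(\eta_0,\tilde\eta_0,0)$ in its closure, with $\eta_0,\tilde\eta_0\in\mathcal H$. The set $\mathcal B$ is semianalytic. The curve selection lemma (Łojasiewicz, 1965) states that any point in the closure of a semianalytic set is the value at $r=0$ of a real-analytic curve that lies in the set for small $r>0$.

Take such a curve. Along it, $\psi(\eta)-\psi(\tilde\eta)$ is not identically zero, so it has some exact order $m\ge0$ in $r$. Since $x(r)\to0$, we have $d=o(r^m)$.

Suppose that $h_{\eta(r)}-h_{\tilde\eta(r)}$ has a first nonzero Taylor coefficient $e_j$ on $J\times\mathcal U$, of order $j\le m$. The coefficient of $r^j$ in (4) is then the distribution function of the signed measure with density $GS_{\eta_0}e_j$ with respect to $dt\otimes P_{W,Z}$. This measure is nonzero, since $GS_{\eta_0}>0$ and $e_j$ is continuous. Its distribution function is right-continuous, so it has positive norm in $L^2(\nu)$. Hence $d$ has exact order $j$, which contradicts $d=o(r^m)$.

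The hazards therefore agree up to $O(r^{m+1})$. By Lemma 4, so do $\psi(\eta)$ and $\psi(\tilde\eta)$. This contradicts the definition of $m$. ∎

### C.2 Proofs of Theorem 5 and Corollary 1

The summands of $M_n(\tilde\eta,\gamma)(v,\xi)$, indexed by $(v,\xi)$ and $\tilde\eta\in\mathcal H$, form a bounded class of functions. The class is built by sums and products from indicators of orthants and intervals, and from functions that are uniformly Lipschitz in $(v,\tilde\eta)\in J\times\mathcal H$. Its uniform covering numbers are thus polynomial.

The maximal inequality under uniform entropy (van der Vaart and Wellner, 1996, Theorem 2.14.1) bounds the expected supremum of the centred averages by a constant times $n^{-1/2}$, whatever the law of the data. By (A7), replacing $\gamma$ with a nearby $\tilde\gamma$ changes $M_n$ by at most a constant times $\|\tilde\gamma-\gamma\|$. Hence, uniformly in $\eta\in\mathcal H$,

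$$R_n:=\sup_{\tilde\eta\in\mathcal H}\Big|\,\|M_n(\tilde\eta,\hat\gamma)\|_\nu-d(\eta,\tilde\eta)\Big|=O_P(n^{-1/2}). \tag{15}$$

Since $d(\eta,\eta)=0$, we have $d(\eta,\hat\eta)\le2R_n$. Theorem 4 now gives part (i) of Theorem 5.

For part (ii), choose $j_1$ with $\eta\in\mathcal H_{j_1}$. Let $j_0\le j_1$ be the least $j$ with $\min_{\mathcal H_j}d(\eta,\cdot)=0$. By (15) applied to $\mathcal H_{j_1}$, we have $P(\hat\jmath=j_0)\to1$. On that event, again $d(\eta,\hat\eta)\le2R_n$. Theorem 4 applied to $\mathcal H_{j_1}$ completes the proof.

For Corollary 1, note that each summand of $M_n(\eta,\gamma)(v,\xi)$ is the integral of a predictable indicator with respect to the counting process martingale of the event. It has mean zero and variance at most $P(\Delta=1)\le1$. So $\mathbb E_\eta\,n\|M_n(\eta,\gamma)\|_\nu^2\le1$, and Markov's inequality gives the coverage bound.

Under the additional conditions, (15) holds with $\hat\gamma$ replaced by $\tilde\gamma$, uniformly over $\tilde\gamma\in\Gamma_n$. Then $d(\eta,\tilde\eta)=O_P(n^{-1/2})$ uniformly over the $\tilde\eta$ that define $B_n$, and Theorem 4 bounds the diameter. ∎

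### C.3 Proof of Theorem 6

Let $E_1,E_2,E_3$ be independent standard normal variables, and put $(v_2,v_3)=(1,2)$. Define $\eta_0$ by

$$T^1=E_1,\qquad T^j=E_1+v_j(Z+E_j),\quad j=2,3.$$

Let $m=\phi/\Phi$ and $(\delta_2,\delta_3)=(1,-4)$. Define $\eta_r$ by adding $r\,m(Z)$ to the conditional mean of $T^1$, and $r\delta_j$ to its conditional covariance with $T^j$. For small $r$ this is a model of the form (1), because $Z$ is binary. Its causal effect is $\alpha_1=r\{m(1)-m(0)\}$, and $m(1)\ne m(0)$. Take $\mathcal H=\{\eta_r:|r|\le r_0\}$ for any small $r_0>0$.

Fix $Z=z$, and shift the means under $\eta_0$ by $x=(x_1,x_2,x_3)$. The sub-density of $T^1$ at $t$, on the event that $T^1$ is the smallest of the three times, is

$$f(t;x)=\phi(t-x_1)\prod_{j=2}^3\Phi\!\left(z+\frac{x_j-x_1}{v_j}\right).$$

The survival function $S(t;x)$ of the minimum satisfies $\partial S/\partial x_1=f$. By (2), differentiation in $r$ at $r=0$ acts on $f$ and $S$ as the operator

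$$\frac{\partial}{\partial x_1}\Big\{m(z)+\sum_{j=2}^3\delta_j\frac{\partial}{\partial x_j}\Big\}\qquad\text{at }x=0.$$

The operator in braces maps $f$ to $fQ$, where

$$Q(x)=m(z)+\sum_{j=2}^3\frac{\delta_j}{v_j}\,m\!\left(z+\frac{x_j-x_1}{v_j}\right).$$

We have $Q(0)=m(z)(1+1-2)=0$ and $(\partial Q/\partial x_1)(0)=-m'(z)(1-1)=0$. The $r$-derivatives of $S$ and $f$ are $fQ$ and $\partial(fQ)/\partial x_1$ at $x=0$, so both vanish. Thus the law of

$$\mathcal D=\big(Z,\ \min_kT^k,\ \mathbb 1(T^1=\min_kT^k)\big)$$

has derivative zero at $r=0$.

Let $\Xi_r$ be the likelihood ratio of $(Z,T^1,T^2,T^3)$ under $\eta_r$ with respect to $\eta_0$. For a smooth family of nonsingular normal laws, $\Xi_r=1+r\dot\Xi+O(r^2)$ in $L^2$. We have just shown that $\mathbb E(\dot\Xi\mid\mathcal D)=0$. By Jensen's inequality, the $\chi^2$ divergence between the two laws of $\mathcal D$ is

$$\mathbb E\big\{\mathbb E(\Xi_r-1-r\dot\Xi\mid\mathcal D)^2\big\}=O(r^4).$$

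An observation $(Y,\Delta,W,Z)$ is obtained from $\mathcal D$ by a randomization that does not depend on $r$, so the same bound holds for it.

Take $r=c_1n^{-1/4}$ with $c_1>0$ small. The $\chi^2$ divergence between the two laws of the sample is then at most $1$, so their total variation distance is at most $1/2$. By Le Cam's two-point argument, every estimator errs by at least $r|m(1)-m(0)|/2$ with probability at least $1/4$ under $\eta_0$ or under $\eta_r$. ∎
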